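# Hedging with Viscosity Super-Solutions in Stochastic Target Problems with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic target problems for a controlled jump diffusion $(X,Y)$ without assuming a comparison principle or a Lipschitz selection of hedging controls. Our Lipschitz, growth and monotonicity conditions allow the coefficients of $Y$, but not those of $X$, to be unbounded in the control. We prove that every continuous viscosity super-solution that is bounded from below can be super-hedged, from any larger capital, by a piecewise constant control in the strong formulation. Hence a continuous value function is the least continuous super-solution. If $X$ is non-degenerate, the volatility of $Y$ is bounded and the value is locally bounded, then the strong and weak values both equal the least super-solution, with no continuity hypothesis. For cash-invariant problems with a bounded payoff and a riskless action, we also prove comparison between any two different hedging tolerances, and almost everywhere uniqueness for all but countably many tolerances. Examples with smooth data and compact controls show that, in general, the strong and weak values can differ and need not be Borel.

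## 1 Introduction

A stochastic target problem asks for the least initial value of $Y$ from which a controlled pair $(X,Y)$ can be steered so that $Y(T)\ge g(X(T))$ almost surely. Soner and Touzi [1, 2] formulated the problem and derived its Hamilton–Jacobi–Bellman (HJB) equation. Jumps were added in [3], unbounded controls in [4], and both in [5]. Bayraktar and Li [6] reached the same equation by stochastic Perron's method [7], which encloses the value function between a viscosity super-solution and a viscosity sub-solution.

To identify the value function, [6] needs two further hypotheses. The first is a locally Lipschitz selection of the controls that cancel the risk. The second is a comparison principle, both in the interior and at the terminal time. The second hypothesis already fails, among bounded functions, in the simplest super-hedging model with jumps (Remark 2.3). We ask what the equation says about the value function when both hypotheses are dropped.

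We work under Assumption 2.1. It allows degenerate noise, controlled jumps and a non-compact, non-convex set of actions. Its main restriction is that the coefficients of $X$ grow linearly in $x$ uniformly in the action. The payoff is continuous and bounded from below, and admissible processes $Y$ are bounded from below. We call a function *regular* if it is locally bounded and continuous in $x$ uniformly in $t$. Such a function may jump in time, so a face-lift at $T$ is allowed. We prove the following.

1. Every regular super-solution can be super-hedged by a piecewise constant control adapted to the driving noise. Therefore a regular value function is the least regular super-solution, and no separate terminal equation is needed.
2. Regularity is automatic if $X$ is non-degenerate, the volatility of $Y$ is bounded and the value is locally bounded. The strong and weak values then equal the least super-solution.
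3. Suppose that the coefficients do not depend on $y$, the payoff is bounded and there is a riskless action. Give the controller an extra hedging capacity $r$, which we call the tolerance. Then comparison holds between any two different tolerances. For all but countably many $r$, the equation determines the value almost everywhere.
4. Regularity cannot be removed from the first result. With smooth data and compact controls, the strong and weak values can differ on a ball of initial states, and they can fail to be Borel.

The proofs start by replacing the discontinuous Hamiltonian with a continuous, non-negative residual $\mathcal R$. Super-solutions are the functions that satisfy $\mathcal Rv\le0$. The opposite inequality is empty at level $0$, but it is informative at every level $r>0$. Perron's method at a positive level approximates a regular super-solution by barriers made of finitely many smooth pieces, each carrying one constant action. These barriers hedge only approximately. We obtain an exact hedge by passing to a more accurate barrier whenever the surplus becomes small. The hedging error then stays proportional to the surplus, which cannot reach zero.

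The closest verification result is that of Bouchard and Nutz [8], who build strategies for target games from smooth approximations of a super-solution. They assume an invertible volatility, a concave operator and comparison, and the controller does not act on $X$. Concavity is removed in [9]. The viability theorems of [10, 11], and their application to almost sure Lyapunov functions in [12], produce controls from semi-continuous super-solutions. They do so for diffusions in the weak formulation, under compactness and convexity. Theorem 7.1 shows that such results do not carry over to the strong formulation. When $X$ is uncontrolled, one can instead use constrained backward equations [13]. A subtle case in which strong and weak values agree for an expected cost is studied in [14].

Several of our tools have earlier sources. The bump construction is Ishii's [15], and Perron's method over simple strategies appears in [16]. Sampled and patchy feedbacks come from deterministic stabilization [17, 18]. Our logarithmic penalty is modeled on the functional of [19]. The first counterexample rests on Tsirelson's theorem [20, 21].

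Section 2 gives the setup and defines the residual and the barriers. Section 3 collects the viscosity properties that we need, and Section 4 carries out Perron's method. Verification is proved in Section 5, uniqueness in Section 6 and the counterexamples in Section 7. The more technical proofs are in the Appendices. The main results are Theorems 5.1, 5.2, 6.1 and 7.1.

## 2 The Setup

Let $\mathbb D=[0,T]\times\mathbb R^d$ and $\mathbb D_i=[0,T[\,\times\mathbb R^d$, with points $z=(t,x)$. We write $|\cdot|$ for the Euclidean and Frobenius norms. LSC and USC stand for lower and upper semi-continuous, and $V_*$ is the LSC envelope of $V$ on $\mathbb D$.

Let $W$ be a $d$-dimensional Brownian motion. Let $\lambda$ be an independent Poisson random measure on $[0,T]\times E$ with intensity $ds\,m(de)$, where $m(E)<\infty$. The mark space $E$ and the action set $U$ are standard Borel spaces. Several point processes can be merged by enlarging $E$, and an action may be a function of the mark, as in [5, 6]. A *control* is a predictable $U$-valued process $\nu$ for which the system

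$$
\begin{aligned}
dX&=\mu_X(s,X,\nu)\,ds+\sigma_X(s,X,\nu)\,dW+\int_E\beta(s,X(s-),\nu,e)\,\lambda(ds,de),\\
dY&=\mu_Y(s,X,Y,\nu)\,ds+\sigma_Y^\top(s,X,Y,\nu)\,dW+\int_E b(s,X(s-),Y(s-),\nu,e)\,\lambda(ds,de)
\end{aligned}\tag{2.1}
$$

has a càdlàg solution on $[t,T]$ starting from $(x,y)\in\mathbb R^d\times\mathbb R$. The following assumption is in force throughout.

**Assumption 2.1.** The payoff $g$ is continuous and bounded from below, and the coefficients are Borel. There are constants $L\ge1$ and $L_R$, $R>0$, such that the following hold for all $a\in U$, $e\in E$, $y,y'\in\mathbb R$ and $z,z'\in\mathbb D$ with $|x|,|x'|\le R$. The arguments $a$ and $e$ are omitted.

1. For $h\in\{\mu_X,\sigma_X,\beta\}$, we have $|h(z)|\le L(1+|x|)$ and $|h(z)-h(z')|\le L_R|z-z'|$.
2. For $h\in\{\mu_Y,\sigma_Y,b\}$,
$$|h(z,y)-h(z',y')|\le L|y-y'|+L_R\big(1+|y|+|\sigma_Y(z,y)|\big)|z-z'|.$$
3. If $y\ge y'$, then $y+b(z,y)\ge y'+b(z,y')+(y-y')/L$.
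4. $\mu_Y(z,y)\le L\big(1+|y|+|\sigma_Y(z,y)|^2+\int_Eb^-(z,y)\,dm\big)$.

**Remark 2.1.** Item 3 says that a jump does not erase a surplus, and item 4 excludes unlimited riskless gains. The assumption covers a large investor, $dY=\nu^\top dX$, with any Borel set $U\subset\mathbb R^d$, provided that item 1 holds and $\mu_X,\sigma_X,\sigma_X^{-1},\beta$ are bounded. It also covers the embedding of ordinary control problems from [22] and [6], in which $Y$ is an arbitrary stochastic integral, provided that $X$ satisfies item 1.

A control is *successful* if $Y$ is bounded from below by a constant and $Y(T)\ge g(X(T))$ a.s. We distinguish three classes of controls.

- A *strong* control is predictable for the augmented filtration generated by the increments of $(W,\lambda)$ after $t$.
- A *weak* control is defined on any filtered space on which $W$ is a Brownian motion and $\lambda$ is a Poisson measure. Only the joint law of the processes matters, so we take the space to be Polish.
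- An *elementary* control is a strong control of the form $\sum_ka_k\mathbf 1_{]\tau_k,\tau_{k+1}]}$. Here the $\tau_k$ are stopping times, $a_k$ is countably valued and known at $\tau_k$, and a.s. $\tau_k=T$ for all large $k$.

The *value function* $u(t,x)$ is the infimum of those $y$ for which a successful strong control exists. The values $u^{\rm wk}$ and $u^{\rm el}$ are defined in the same way with weak and elementary controls. Thus
$$u^{\rm wk}\le u\le u^{\rm el},$$
and all three equal $g$ at time $T$.

**Remark 2.2.** In [6], controls are square integrable and no lower bound is imposed on $Y$. If $U$ is bounded and the value function of [6] is bounded from below, the two definitions agree, by the conditioning argument that gives (A.4) below. For unbounded $U$, the elementary controls that we construct need not be square integrable.

### 2.1 The Hamilton–Jacobi–Bellman Equation

For $\psi\in C(\mathbb D)$, let $H_{\varepsilon,\eta}(z,y,p,A,\psi)$ be the supremum of $\mu_Y-\mu_X^\top p-\frac12{\rm Tr}[\sigma_X\sigma_X^\top A]$ over the actions such that
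$$|\sigma_Y-\sigma_X^\top p|\le\varepsilon\quad\text{and}\quad b-\psi(t,x+\beta)+\psi(z)\ge\eta\quad m\text{-a.e.}$$
The operator $H^*$ of [5, 6] is the upper limit of $H_{\varepsilon,\eta}$ as $\varepsilon\downarrow0$, $\eta\to0$ and all the arguments converge, with $\psi$ converging locally uniformly.

We use a different operator. For a jet $j=(q,p,A)$, where $q\in\mathbb R$, $p\in\mathbb R^d$ and $A$ is symmetric, and for $\psi\in C(\mathbb R^d)$, define

$$
\mathcal R^a(z,y,j,\psi):=\max\Big\{q+\mu_X^\top p+\tfrac12{\rm Tr}[\sigma_X\sigma_X^\top A]-\mu_Y,\ \ |\sigma_Y-\sigma_X^\top p|,\ \ \operatorname*{ess\,sup}_{e}\,[\psi(x+\beta)-y-b]\Big\}.\tag{2.2}
$$

The coefficients are evaluated at $(z,y,a)$. The *residual* is $\mathcal R:=\inf_{a\in U}\mathcal R^a$. It takes values in $[0,\infty]$ and is non-decreasing in $q$, $A$ and $\psi$. For $\varphi\in C^{1,2}$ we write
$$j\varphi=(\partial_t\varphi,D\varphi,D^2\varphi),\qquad\mathcal R\varphi(z)=\mathcal R(z,\varphi(z),j\varphi(z),\varphi(t,\cdot)),$$
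and similarly for the other operators.

**Lemma 2.1.** *The functions $\mathcal R^a$ and $\mathcal R$ are continuous when $C(\mathbb R^d)$ carries the locally uniform topology. Moreover, $-\partial_t\varphi(z)+H^*\varphi(z)\ge0$ if and only if $\mathcal R\varphi(z)=0$.*

*Proof* If $\mathcal R^a\le C$, then $|\sigma_Y|\le C+L(1+|x|)|p|$. Also, $x+\beta$ is locally bounded uniformly in $(a,e)$. By items 1 and 2 of Assumption 2.1, the functions $\mathcal R^a\wedge C$, $a\in U$, are therefore equicontinuous at each point. This proves the first claim. The inequality for $H^*$ says that $\mathcal R$ tends to zero along some sequence of arguments converging to $(z,\varphi(z),j\varphi(z),\varphi(t,\cdot))$. The second claim now follows from continuity. ∎

**Definition 2.1.** Let $Q=J\times\mathbb R^d$ for an interval $J\subset[0,T]$, and let $z\in Q$. If $v$ is LSC and bounded from below on $Q$, we write $\mathcal Rv\le r$ *at* $z$ when $\mathcal R\varphi(z)\le r$ for every $\varphi\in C^{1,2}$ with $\varphi\le v$ on $Q$ and $\varphi(z)=v(z)$. If $w$ is USC and bounded from above, $\mathcal Rw\ge r$ is defined symmetrically.

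A *super-solution* is an LSC function $v:\mathbb D\to\,]-\infty,\infty]$ that is bounded from below and satisfies $\mathcal Rv\le0$ on $\mathbb D_i$. We denote by $\mathbb S$ the set of super-solutions with $v(T,\cdot)\ge g$.

By Lemma 2.1, these are viscosity super-solutions of the equation in [6]. It is enough that a test function lie below $v$ for times near $t$, since it can be cut off to a constant at other times. The minimum of two super-solutions is a super-solution.

**Definition 2.2.** A function $v:\mathbb D\to\mathbb R$ is *regular* if the family $\{v(t,\cdot):0\le t\le T\}$ is bounded and equicontinuous on each compact subset of $\mathbb R^d$.

Every continuous function on $\mathbb D$ is regular. If $V$ is regular, so is $V_*$.

**Remark 2.3.** Take $d=1$, $U=\mathbb R$, $dX=dW+\lambda(ds,E)$ with $m(E)>0$, $dY=\nu\,dX$ and $g$ bounded. Suppose that $\varphi$ touches a constant from above. Cancelling the volatility forces $a=0$, and then $b-\varphi(t,x+1)+\varphi(t,x)\le0$. In the notation of [6], this gives $H_*\varphi=-\infty$ and $\delta_*\varphi\le0$. It follows that every constant $c\ge\sup g$ is both a sub-solution and a super-solution of the interior and terminal equations of [6]. So comparison fails.

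**Remark 2.4.** The uniformity in $a$ in item 1 of Assumption 2.1 is not required in [6], but it cannot simply be dropped here. For $dX=\nu\,ds$, $dY=-ds$, $U=\mathbb R$, $m=0$ and $g=0$, we have $H^*\equiv\infty$. Then $v=0$ satisfies the inequality for $H^*$, whereas $u=T-t$.

### 2.2 Barriers

For $f\in C(\mathbb R^d)$, let $\mathcal R_f^a$ be given by (2.2) with $\mu_Y,\sigma_Y,b$ evaluated at $f(x)$ instead of $y$. The explicit $y$ in the last entry is kept. Put $\mathcal R_f=\inf_a\mathcal R_f^a$. These operators are continuous, as in Lemma 2.1, and Definition 2.1 applies to them. They are unchanged if the same constant is added to $y$ and $\psi$.

Let $\ell(x)=\frac12\log(1+|x|^2)$. For $\theta\ge0$,

$$
\mathcal R_f^a\le\mathcal R^a+L|y-f(x)|,\qquad \mathcal R_f^a(\varphi+\theta\ell)\le\mathcal R_f^a\varphi+3L^2\theta.\tag{2.3}
$$

The first inequality follows from item 2 of Assumption 2.1. The second follows from item 1 and the bounds
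$$|D\ell|\le(1+|x|^2)^{-1/2},\qquad D^2\ell\le(1+|x|^2)^{-1}I,\qquad\ell(x+\beta)-\ell(x)\le\log(1+\sqrt2L).$$

Let $Q=[t_0,t_1]\times\mathbb R^d$. A *patch* is a triple $(B,\varphi,a)$, where $\varphi\in C^{1,2}(Q)$, $a\in U$ and $B=\{z\in Q:|z-z_0|\le\delta\}$ for some $z_0\in Q$ and $\delta>0$. We put $\partial B=\{z\in Q:|z-z_0|=\delta\}$.

**Definition 2.3 (Barriers).** Given a number $M$ and finitely many patches, let $w(z)$ be the minimum of $M$ and of the values $\varphi(z)$ over the patches with $z\in B$. We call $w$, together with its patches, an *$r$-barrier for $\mathcal R_f$ with cap $M$* if every patch satisfies

$$
\varphi>w\ \text{ on }\partial B,\qquad \mathcal R_f^a\big(z,\varphi(z),j\varphi(z),w(t,\cdot)\big)\le r\ \text{ for }z\in B.\tag{2.4}
$$

The first condition makes $w$ continuous. The minimum of two $r$-barriers with the same cap is an $r$-barrier, because lowering $w$ preserves (2.4). Adding a constant to the cap and to all the patches also preserves (2.4).

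## 3 Viscosity Properties

The first two results show that hedging implies the super-solution property. Arguments of this kind go back to [2, 4, 5].

**Lemma 3.1.** *Let $v$ be LSC and bounded from below on $\mathbb D$. Suppose that, whenever $z\in\mathbb D_i$ and $v(z)<\infty$, there are initial data arbitrarily close to $(z,v(z))$ from which some weak control keeps $Y\ge v(\cdot,X)$ at all times a.s. Then $v$ is a super-solution.*

**Proposition 3.1.** *The functions $u_*$ and $(u^{\rm wk})_*$ belong to $\mathbb S$.*

The next lemma describes the behavior of a regular super-solution in time.

**Lemma 3.2.** *Let $v$ be a regular super-solution.*

1. *The map $t\mapsto v(t,\cdot)\in C(\mathbb R^d)$ is càdlàg, and $v(t-,\cdot)\ge v(t,\cdot)$.*
2. *For each $t_0<T$, the restriction of $v$ to $[t_0,T]\times\mathbb R^d$ also satisfies $\mathcal Rv\le0$ at the points with $t=t_0$.*

*Proof* The three results are proved in Appendix A. ∎

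## 4 Perron's Method with a Tolerance

Fix $Q=[t_0,t_1]\times\mathbb R^d$, $f\in C(\mathbb R^d)$, $r>0$, a cap $M$ and a USC obstacle $\gamma:Q\to[-\infty,M]$. Let $\mathcal W$ be the set of $r$-barriers $w\ge\gamma$ with cap $M$. It contains the constant $M$. The envelope $\bar w:=\inf\mathcal W$ is USC. Since $\mathcal W$ is closed under pairwise minima, compactness gives the following Dini property:

$$
\text{if $h$ is LSC and $\bar w<h$ on a compact set $K$, then $w<h$ on $K$ for some $w\in\mathcal W$.}\tag{4.1}
$$

**Lemma 4.1.** *We have $\mathcal R_f\bar w\ge r$ at every point of $Q$ where $\bar w>\gamma$.*

*Proof* Suppose that $\varphi\ge\bar w$ on $Q$, that $\varphi(z_0)=\bar w(z_0)>\gamma(z_0)$, and that $\mathcal R_f^a\varphi(z_0)<r$ for some $a$. These properties persist if we add $\iota|z-z_0|^4$ to $\varphi$ with $\iota>0$ small. After doing so, we can find a ball $B$ centered at $z_0$ and $\kappa>0$ such that
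$$\mathcal R_f^a\varphi\le r-2\kappa\ \text{ and }\ \varphi-\kappa\ge\gamma\ \text{ on }B,\qquad \bar w<\varphi-\kappa\ \text{ on }\partial B.$$
Let $K\subset Q$ be a compact set containing $(t,x+\beta(z,a,e))$ for all $z\in B$ and $e\in E$. By (4.1), some $w\in\mathcal W$ satisfies both $w<\varphi-\kappa$ on $\partial B$ and $w<\varphi+\kappa$ on $K$.

Add the patch $(B,\varphi-\kappa,a)$ to $w$. Its residual in (2.4) is at most $\mathcal R_f^a\varphi+2\kappa\le r$. We obtain an element of $\mathcal W$ whose value at $z_0$ is $\bar w(z_0)-\kappa$, which is a contradiction. ∎

**Proposition 4.1.** *Let $0\le r'<r$. Let $w\le M$ be USC on $Q$, with $\mathcal R_fw\ge r$ on $\{w>\gamma\}$. Let $v\ge\gamma$ be LSC and bounded from below on $Q$, and suppose that*

1. *$v\to\infty$ as $|x|\to\infty$, uniformly in $t$;*
2. *$v(t_1,x)=\liminf_{t\uparrow t_1,\,x'\to x}v(t,x')$ for all $x$;*
3. *$\mathcal R_fv\le r'$ on $\{v<M,\ t<t_1\}$.*

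*Then $w\le v$ on $Q$.*

*Proof* See Appendix B. ∎

We now approximate a regular super-solution by barriers. Since it may jump in time, we use a separate barrier on each interval of a partition.

**Proposition 4.2.** *Let $v$ be a regular super-solution, $\varepsilon\in\,]0,1[$ and $R>0$. There are times $0=t_0<\dots<t_N=T$, functions $f_i\in C(\mathbb R^d)$ and $\varepsilon$-barriers $w_i$ for $\mathcal R_{f_i}$ on $Q_i=[t_i,t_{i+1}]\times\mathbb R^d$ with the following properties. For $|x|\le R$ and $t_i\le t<t_{i+1}$, the barrier $w_i$ is strictly below its cap, and*

$$
|f_i-v|\le\varepsilon,\qquad v+\varepsilon\le w_i\le v+3\varepsilon.\tag{4.2}
$$

*For $|x|\le R$ and $i\le N-2$,*

$$
w_{i+1}(t_{i+1},x)\le w_i(t_{i+1},x).\tag{4.3}
$$

*Proof* **Step 1 (Choice of the constants).** Put $\delta=\varepsilon/(L+2)$, so that $\delta\le\varepsilon/3$. Choose $\theta>0$ with $3L^2\theta\le\delta$ and $\theta\ell\le\delta$ on $\{|x|\le R\}$. Let $M=2+\sup\{v(t,x):t\le T,\ |x|\le R\}$. Choose $R'>R$ so that $\inf v+\theta\ell\ge M$ on $\{|x|\ge R'\}$. By Lemma 3.2, there is a partition such that, with $f_i=v(t_i,\cdot)$,
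$$|v-f_i|\le\delta\quad\text{for }t_i\le t<t_{i+1},\ |x|\le R'.$$

**Step 2 (One interval).** Define $v_i$ on $Q_i$ by $v_i=v+\theta\ell$ for $t<t_{i+1}$, and by its left limit at $t_{i+1}$. By Lemma 3.2 and (2.3),
$$\mathcal R_{f_i}v_i\le(L+1)\delta<\varepsilon\quad\text{on }\{v_i<M,\ t<t_{i+1}\}.$$
Take $\gamma=(f_i-\delta)\wedge M$ for $t<t_{i+1}$, and $\gamma=v_i\wedge M$ at $t_{i+1}$. We have $(f_i-\delta)\wedge M\le v_i$ on all of $Q_i$. Hence $\gamma$ is USC and $\gamma\le v_i$.

Lemma 4.1 and Proposition 4.1, with $r=\varepsilon$, give $\bar w\le v_i$. By (4.1), there is an $\varepsilon$-barrier $\tilde w_i\ge\gamma$ such that $\tilde w_i<v_i+\delta/N$ for $|x|\le R$. In particular,
$$v-2\delta\le\tilde w_i\le v+2\delta<M\quad\text{for }|x|\le R,\ t<t_{i+1}.$$

**Step 3 (Matching the intervals).** Since $v(t-,\cdot)\ge v(t,\cdot)$, at time $t_{i+1}$ and for $|x|\le R$ we have
$$\tilde w_{i+1}<v_{i+1}+\delta/N\le v_i+\delta/N\le\tilde w_i+\delta/N.$$
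The barriers $w_i=\tilde w_i+2\varepsilon-i\delta/N$ therefore satisfy (4.2) and (4.3). ∎

## 5 Verification

Property (ii) below is a version, with strict inequalities, of the property that defines stochastic super-solutions in [6].

**Theorem 5.1.** *Under Assumption 2.1, let $v$ be regular, LSC and bounded from below. The following are equivalent.*

*(i) $v$ is a super-solution.*

*(ii) Whenever $y>v(t,x)$, some elementary control gives $Y(s)>v(s,X(s))$ for all $s\in[t,T]$ a.s.*

*(iii) Whenever $y>v(t,x)$, some weak control gives $Y(s)\ge v(s,X(s))$ for all $s\in[t,T]$ a.s.*

*Proof* Clearly (ii) implies (iii), and (iii) implies (i) by Lemma 3.1. Assume (i), and fix $t<T$ and $y>v(t,x)$.

**Step 1 (Levels of accuracy).** For each $n\ge1$, apply Proposition 4.2 with $\varepsilon_n=3^{-n}$ and $R_n=n+L(1+n)$. We refer to the resulting partition and barriers as *level $n$*. Let $w^n$ be the function on $\mathbb D_i$ that equals $w_i$ for $t_i\le t<t_{i+1}$. By (4.2),

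$$
v<w^{n'}\le w^n\quad\text{for }n'\ge n,\ |x|\le R_n.\tag{5.1}
$$

Choose $\kappa_n\in\,]0,\varepsilon_n]$ so that $\varphi-w_i>\kappa_n$ on $\partial B$ for every patch of every barrier $w_i$ of level $n$. Say that level $n$ is *available* at $(s,x,y)$ if
$$|x|<n\quad\text{and}\quad y-w^n(s,x)>12L^2\varepsilon_n.$$
If $s<T$ and $y>v(s,x)$, then all large levels are available.

**Step 2 (The control).** The control is a concatenation of *runs*. A run starts at a stopping time $\tau<T$ with an available level $n$. The first run starts at $t$ with the least available level.

Let $t_i\le\tau<t_{i+1}$. Since $w_i$ is below its cap at $(\tau,X(\tau))$, some patch $(B,\varphi,a)$ attains the minimum that defines $w_i$ there. Take the first such patch in a fixed enumeration. Hold the action $a$, and define the surplus $G=Y-\varphi(\cdot,X)$. The run ends at the first time $\tau'>\tau$ at which one of the following occurs:

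(a) $\lambda$ has an atom;

(b) $|X|\ge n$ or $G\le12L^2\varepsilon_n$;

(c) the time reaches $t_{i+1}$;

(d) $(\varphi-w_i)(\cdot,X)\ge\kappa_n$.

If $\tau'<T$, a new run starts. After (a) or (b), it uses the least available level $n'>n$. Otherwise it keeps the level $n$. Step 3 shows that these choices are possible.

**Step 3 (The surplus).** Until $\tau'$, the path $(s,X(s))$ is continuous, and (d) keeps it inside $B$. By (4.2) and (d), we have $|\varphi-f_i|\le5\varepsilon_n$ along this path. Hence $|Y-f_i(X)|\le G+5\varepsilon_n$. Itô's formula gives $dG=\alpha\,ds+\zeta^\top dW$. By (2.4), item 2 of Assumption 2.1 and the bound $G\ge12L^2\varepsilon_n$,

$$
\max\{-\alpha,|\zeta|\}\le\varepsilon_n+L(G+5\varepsilon_n)\le2LG.\tag{5.2}
$$

Suppose that the run ends at $\tau'<T$ without a jump. Then

$$
Y(\tau')-w^n(\tau',X(\tau'))\ge G(\tau'-).\tag{5.3}
$$

This follows from $\varphi\ge w_i$ on $B$, together with (4.3) in case (c). In particular, level $n$ is still available unless (b) has occurred.

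Suppose next that the run ends with a jump. Almost surely, $\tau'$ is not a partition point. By the compensation formula, the mark a.s. avoids the exceptional $m$-null set in (2.4). Write $\varphi$, $f_i$ and $b(\cdot)$ for their values at $(\tau',X(\tau'-))$ and at this mark. Items 3 and 2 of Assumption 2.1, followed by (2.4), give

$$
\begin{aligned}
Y(\tau')&\ge\varphi+b(\varphi)+G(\tau'-)/L\\
&\ge\varphi+b(f_i)-5L\varepsilon_n+G(\tau'-)/L\\
&\ge w^n(\tau',X(\tau'))-6L\varepsilon_n+G(\tau'-)/L\\
&\ge w^n(\tau',X(\tau'))+G(\tau'-)/(2L).
\end{aligned}\tag{5.4}
$$

In both cases $|X(\tau')|\le R_n$. By (5.1), $Y(\tau')>v(\tau',X(\tau'))$, so the next level exists. Again by (5.1), the surplus of the new run starts at no less than $Y(\tau')-w^n(\tau',X(\tau'))$.

**Step 4 (There are finitely many runs).** Let $\tau_\infty$ be the supremum of the end times of the runs. Let $G$ now denote the concatenated surplus. Apply Itô's formula to $\log G$ within each run, and use (5.2)–(5.4). For $s<\tau_\infty$ we obtain

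$$
\log G(s)\ge\log G(t)-4L^2T+\int_t^s\frac{\zeta^\top}{G}\,dW-\lambda(]t,T]\times E)\log(2L).
$$

The integrand is bounded by $2L$. Therefore $\inf_{s<\tau_\infty}G(s)>0$ a.s.

Extend the control by a fixed action after $\tau_\infty$. By item 1 of Assumption 2.1, the equation for $X$ has a càdlàg solution on $[t,T]$ for every predictable process. Thus $X$ is a.s. bounded and has a left limit at $\tau_\infty$.

Fix a path with these properties. Event (a) occurs finitely often. Without a jump, event (b) requires $|X|=n$ or $G=12L^2\varepsilon_n$, which is impossible for large $n$. Since (b) raises the level, it also occurs finitely often. The level is thus eventually constant, and so (c) occurs finitely often.

If there were infinitely many runs, then all the late ones would use a single barrier $w_i$ and would end by (d). During each of them, one of finitely many continuous functions $\varphi-w_i$ would rise from $0$ to $\kappa_n$. This contradicts the convergence of $(s,X(s))$ as $s\uparrow\tau_\infty$.

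The control is therefore elementary. During a run of level $n$ we have $Y\ge v(\cdot,X)+\varepsilon_n$. This inequality extends to time $T$, because a.s. there is no jump at $T$ and $v$ is LSC. This proves (ii). ∎

**Theorem 5.2.** *Let Assumption 2.1 hold.*

1. *If $u$ is regular, then $u=u^{\rm el}$, and $u$ is the least regular element of $\mathbb S$. If $u^{\rm wk}$ is regular, then $u^{\rm wk}=u=u^{\rm el}$.*
2. *Suppose that $u^{\rm wk}$ is locally bounded, and that for each $R$ there is a constant $C_R$ with*
$$
|\sigma_Y(t,x,y,a)|\le C_R,\qquad|p|\le C_R|\sigma_X^\top(t,x,a)p|\tag{5.5}
$$
*for all $t,a,p$ and $|x|+|y|\le R$. Then $u^{\rm wk}=u=u^{\rm el}$. This function is regular and is the least element of $\mathbb S$.*

*Proof* **Step 1 (The first claim).** By Theorem 5.1,

$$
u^{\rm el}\le v\quad\text{for every regular }v\in\mathbb S.\tag{5.6}
$$

If $V\in\{u,u^{\rm wk}\}$ is regular, then $V_*$ is a regular element of $\mathbb S$ by Proposition 3.1. Hence $u^{\rm el}\le V_*\le V\le u^{\rm el}$. Together with (5.6), this proves the claim.

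**Step 2 (The second claim).** Given $v_1\in\mathbb S$, put $v=v_1\wedge(u^{\rm wk})_*$. Then $v\in\mathbb S$ is locally bounded and $v(T,\cdot)=g$. We show that $v$ is regular.

Fix a ball in $\mathbb R^d$, and choose $R$ so that $|x|+|v(t,x)|\le R$ on it for all $t$. Suppose that $t_0<T$, $\phi\in C^2$, and $v(t_0,\cdot)-\phi$ has a strict local minimum at a point $x_0$ of the ball. As $k\to\infty$, the functions $v-\phi+k(t-t_0)^2$ have local minima at points $(t_k,x_k)\to(t_0,x_0)$. A local test function can be made global by cutting it off to the constant $\inf v$. The second entry of (2.2) and (5.5) then give $|D\phi(x_k)|\le C_R^2$. Hence $|D\phi(x_0)|\le C_R^2$.

An LSC function whose proximal subgradients are bounded by $C$ on a ball is $C$-Lipschitz there [23]. So $v$ is regular. By (5.6), $u^{\rm el}\le v\le u^{\rm wk}$. Thus the three values equal $v$, which belongs to $\mathbb S$ and lies below $v_1$. ∎

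Theorem 5.1 extends to games. Let the coefficients also depend on an adverse action $c$ in a compact metric space $\mathsf C$. Suppose that Assumption 2.1 holds uniformly in $c$, and that for each $(z,y,a)$ the coefficients are continuous in $c$, uniformly in $e$. As in [8], a strategy assigns a control to each predictable $\mathsf C$-valued process in a non-anticipating way.

**Corollary 5.1.** *In this setting, let $v$ be regular, LSC and bounded from below. Then $v$ is a super-solution for each fixed $c$ if and only if, whenever $y>v(t,x)$, some strategy keeps $Y>v(\cdot,X)$ on $[t,T]$ a.s. against every adverse process.*

*Proof* If such strategies exist, apply Theorem 5.1 with the adverse process held constant.

For the converse, replace $U$ by the set of Borel maps $\hat a:\mathsf C\to U$ with finitely many values, and put $\mathcal R^{\hat a}=\sup_c\mathcal R^{\hat a(c),c}$. Define $\mathcal R_f^{\hat a}$ in the same way. Continuity in $c$ and a finite covering of $\mathsf C$ give
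$$\inf_{\hat a}\mathcal R^{\hat a}=\sup_c\inf_a\mathcal R^{a,c}.$$
So $v$ is a super-solution for this residual. The estimates in Lemma 2.1, (2.3), Lemma 3.2, Section 4 and Appendix B are uniform in $(a,c)$, and they are preserved by the supremum over $c$. Hence Proposition 4.2 holds with patches that carry maps $\hat a$.

During a run, play $\hat a(c(s))$. This rule is non-anticipating, and (5.2)–(5.4) hold for every adverse process. Step 4 of the proof of Theorem 5.1 is unchanged. ∎

## 6 Uniqueness for All but Countably Many Tolerances

In this section we assume nothing about the regularity of the value function.

**Assumption 6.1.** The coefficients do not depend on $y$, the payoff $g$ is bounded, and some action $a_0$ satisfies $\sigma_Y=0$, $b\ge0$ and $\mu_Y\ge-L$ everywhere.

This includes the level-set problem $\inf_\nu\operatorname{ess\,sup}g(X(T))$, in which $Y$ is constant.

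The *problem with tolerance* $r\ge0$ is obtained by adding
$$r\,ds+\zeta^\top dW+r\,\lambda(ds,E)$$
to $dY$, where $\zeta$ is an additional control with $|\zeta|\le r$. It satisfies Assumption 2.1 with larger constants, and its residual is $(\mathcal R-r)^+$. We denote its strong and weak values by $u_r$ and $u_r^{\rm wk}$.

Let $\mathbb S_r^+$ be the set $\mathbb S$ of this problem. Its elements satisfy $\mathcal Rv\le r$ on $\mathbb D_i$ and $v(T,\cdot)\ge g$. Let $\mathbb S_r^-$ be the set of USC functions $w:\mathbb D\to\mathbb R$, bounded from above, such that $\mathcal Rw\ge r$ on $\mathbb D_i$ and at each point $(T,x)$ where $w(T,x)>g(x)$. Thus the terminal condition for sub-solutions is imposed only in the viscosity sense.

**Theorem 6.1.** *Let Assumptions 2.1 and 6.1 hold.*

1. *If $0\le r'<r$, $w\in\mathbb S_r^-$ and $v\in\mathbb S_{r'}^+$, then $w\le v$ on $\mathbb D_i$.*
2. *For each $r>0$ outside a countable set, there is a set of full Lebesgue measure in $\mathbb D_i$ on which*
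$$w\le u_r^{\rm wk}=u_r\le v\qquad\text{for all }w\in\mathbb S_r^-,\ v\in\mathbb S_r^+.$$
*On this set, both inequalities are equalities for some $w$ and some $v$.*
3. *The function $\lim_{r\downarrow0}u_r$ is the least element of $\mathbb S$.*

*Proof* **Step 1 (Comparison).** Here $\mathcal R_f=\mathcal R$ for every $f$. Let $\gamma=g$ at time $T$ and $\gamma=-\infty$ on $\mathbb D_i$. Choose $\theta>0$ with $r'+3L^2\theta<r$. Replace $v(T,\cdot)$ by the lower limit of $v$ from $\mathbb D_i$, which is still at least $g$. By (2.3), Proposition 4.1 applies to $w$ and $v+\theta\ell$. Letting $\theta\downarrow0$ proves the first claim.

**Step 2 (A chain of inequalities).** For $r>0$, let $\bar w_r$ be the envelope of Section 4 on $Q=\mathbb D$, with this obstacle and $M=\sup g+LT+1$.

Every $w\in\mathcal W$ satisfies $\mathcal Rw\le r$ at the points of $\mathbb D_i$ where $w<M$. Indeed, a function that touches $w$ from below at such a point also touches a minimizing patch from below near that point. The inequality then follows from (2.4) and the monotonicity of $\mathcal R^a$.

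The action $a_0$ shows that $\sup g+L(T-t)$ is a super-solution. Therefore $w\wedge(\sup g+L(T-t))$ is a continuous element of $\mathbb S_r^+$. Theorem 5.1, applied to the problem with tolerance $r$, gives $u_r\le w$. Hence $u_r\le\bar w_r$, and $\bar w_r\in\mathbb S_r^-$ by Lemma 4.1.

Put $v_r=(u_r^{\rm wk})_*$, which belongs to $\mathbb S_r^+$ by Proposition 3.1. Using Step 1, we get

$$
v_r\le u_r^{\rm wk}\le u_r\le\bar w_r\le v_{r'}\quad\text{on }\mathbb D_i,\qquad0\le r'<r.\tag{6.1}
$$

**Step 3 (The exceptional tolerances).** By (6.1), the function
$$r\mapsto\int_{\mathbb D_i}\bar w_r\,e^{-|x|^2}dt\,dx$$
is finite and non-increasing. It has at most countably many discontinuities. If it is continuous at $r$, then
$$\inf_{0<r'<r}\bar w_{r'}=\sup_{r''>r}\bar w_{r''}$$
on a set of full measure.

By Step 1, each $w\in\mathbb S_r^-$ satisfies $w\le v_{r'}\le\bar w_{r'}$ for $0<r'<r$. Likewise, each $v\in\mathbb S_r^+$ satisfies $v\ge\bar w_{r''}$ for $r''>r$. So $w\le v$ on this set. Taking $w=\bar w_r$ and $v=v_r$ shows that the first four terms of (6.1) agree there. This proves the second claim.

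**Step 4 (Vanishing tolerance).** By (6.1), $\underline v:=\lim_{r\downarrow0}u_r$ is the increasing limit of the LSC functions $v_r$. It equals $g$ at time $T$.

Let $\varphi$ touch $\underline v$ from below at $z_0\in\mathbb D_i$. By changing $\varphi$ for large $|x|$, which does not affect $\mathcal R\varphi(z_0)$, we may assume that it is bounded from above. Fix $\iota>0$. As $r\downarrow0$, the minimum points of $v_r-\varphi+\iota|z-z_0|^4$ tend to $z_0$, and the minimum values tend to $0$. We use $\mathcal Rv_r\le r$ at these points, and let $r\downarrow0$ and then $\iota\downarrow0$. By Lemma 2.1, $\mathcal R\varphi(z_0)=0$. Thus $\underline v\in\mathbb S$.

Finally, $u_r\le\bar w_r\le v$ on $\mathbb D_i$ for every $v\in\mathbb S$, by Step 1 with $r'=0$. So $\underline v\le v$. ∎

This yields a second class of problems for which no regularity has to be assumed. It allows degenerate noise and unbounded controls, and it contains the model of Remark 2.3 when $g$ is uniformly continuous.

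**Corollary 6.1.** *Under Assumptions 2.1 and 6.1, suppose that the coefficients do not depend on $x$ and that $g$ is uniformly continuous. Then $u^{\rm wk}=u=u^{\rm el}$, and this function is the least element of $\mathbb S$.*

*Proof* Using the same control from two initial states shows that $u_r(t,\cdot)$ has the modulus of continuity of $g$. So the least element $\underline v$ of $\mathbb S$ is regular. By (5.6) and Proposition 3.1, $u^{\rm el}\le\underline v\le(u^{\rm wk})_*\le u^{\rm wk}$. ∎

## 7 Two Counterexamples

**Theorem 7.1.** *Each of the following occurs for some problem that satisfies Assumptions 2.1 and 6.1, in which $U$ is compact, $m=0$, $Y$ is constant, and $g$ and the coefficients are smooth.*

1. *The sets $\{(\mu_X,\sigma_X\sigma_X^\top)(z,a):a\in U\}$ are convex, and $u^{\rm wk}(0,x)=0<1=u(0,x)$ for all $|x|\le1$.*
2. *For a prescribed analytic set $S\subset\mathbb R$, and for $x=(x_1,0,0,0)$,*
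$$u^{\rm wk}(0,x)=u(0,x)=\mathbf 1_{\mathbb R\setminus S}(x_1).$$
*In particular, the value function need not be Borel.*

In the first example, $(u^{\rm wk})_*$ is a bounded element of $\mathbb S$ that does not dominate $u$. So regularity cannot be omitted from Theorem 5.1.

We use the following theorem of Tsirelson [20], in the form given in [21]. Let $\mathsf T\subset\mathbb R^2$ be the union of three rays from the origin at mutual angles $2\pi/3$. *In the filtration generated by a Brownian motion of any dimension, a continuous $\mathsf T$-valued martingale that starts at the origin is identically zero.*

*Proof* Take $T=2$. Fix smooth functions $\omega_1,\omega_2\ge0$ such that $\omega_1$ is supported in $[0,1]$ and has integral one, while $\omega_2$ vanishes on $[0,1]$ and is positive on $]1,2]$. Let $g(x)=x_d^2/(1+x_d^2)$. All values then lie in $[0,1]$.

**Step 1 (Amplification of errors).** In both examples, the last coordinate $\xi$ of $X$ satisfies
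$$d\xi=h_s\,ds+\omega_2\xi\,dW^d$$
for a bounded process $h$. We claim that if a control is successful from some $y<1$, then $h=0$ a.e. on $[1,2]$.

Fix $s\in[1,2[$, and let $\mathcal E$ be the stochastic exponential of $\int_s^\cdot\omega_2\,dW^d$. Then
$$|\xi(2)|\ge\mathcal E(2)\Big(|\xi(s)|-\|h\|_\infty\int_s^2\mathcal E(s')^{-1}ds'\Big).$$
The process $\mathcal E$ is independent of the past at time $s$. Since Wiener measure has full support, with positive probability the integral is as small, and $\mathcal E(2)$ as large, as we wish. Success from $y<1$ means that $\xi(2)$ is essentially bounded. Hence $\xi(s)=0$ a.s. for every such $s$, and the claim follows.

**Step 2 (The first example).** Let $d=3$, $X=(X',\xi)$ and $W=(W',W^3)$. An action consists of a vector $a=(a',a_3)\in\mathbb R^3$ with $|a|\le1$ and a $2\times2$ matrix $A$ with $|A|=1$. Let $h$ be a bounded smooth function whose zero set is $\mathsf T$. Consider
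$$dX'=\omega_1a'\,ds+\omega_2A\,dW',\qquad d\xi=\big(\omega_1a_3+\omega_2h(X')\big)ds+\omega_2\xi\,dW^3.$$
The matrices $AA^\top$ are exactly the non-negative symmetric matrices of trace one. This gives the stated convexity.

If $|x|\le1$, we can steer $X$ to the origin at time $1$. After that, let $X'$ be a Walsh Brownian motion on $\mathsf T$ with equal weights, run with the clock $\int_1^\cdot\omega_2^2\,ds$. It is a continuous martingale, and the trace of its bracket equals this clock. On a suitable space it therefore has the form $\int\omega_2A\,dW'$ with $|A|=1$. Then $\xi=0$ on $[1,2]$, and $u^{\rm wk}(0,x)=0$.

Suppose that a strong control is successful from some $y<1$. By Step 1, $X'$ is a $\mathsf T$-valued martingale on $[1,2]$. Let $\tau$ be its first visit to the origin during $[1,2]$, with $\tau=2$ if there is none. Before $\tau$, the process $|X'|$ is a continuous local martingale with bracket $\int_1^\cdot\omega_2^2\,ds$. Hence $\mathbb P(\tau<2)>0$. The process $X'-X'(\cdot\wedge\tau)$ is then a non-zero $\mathsf T$-valued martingale that starts at the origin. This contradicts Tsirelson's theorem, so $u(0,x)=1$.

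**Step 3 (The second example).** Write $S$ as the projection onto the first axis of a set $\bigcap_{n\ge1}O_n\subset\mathbb R\times[-1,1]$, where each $O_n$ is open in $\mathbb R^2$. Let $I_n=\,]1+2^{-n},1+2^{1-n}[$, and define the continuous function
$$F(s,x_1,x_2)=\sum_{n\ge1}{\rm dist}(s,I_n^c)\,\big(1\wedge{\rm dist}((x_1,x_2),O_n^c)\big).$$
Let $h(s,x_1,x_2,x_3)$ be a bounded smooth function whose zero set is $\{|x_3|\le F\}$. Take $d=4$, $U=[-1,1]\times\{-1,1\}$ and
$$dX^1=0,\quad dX^2=\omega_1a_1\,ds,\quad dX^3=\omega_2a_2\,ds,\quad d\xi=\omega_2h(s,X^1,X^2,X^3)\,ds+\omega_2\xi\,dW^4.$$

Suppose that $x_1\in S$. Steer $X^2$ to a point $x_2$ with $(x_1,x_2)\in\bigcap_nO_n$. Then $F(\cdot,x_1,x_2)>0$ on every $I_n$. Divide each $I_n$ into countably many compact intervals $J$, with disjoint interiors, such that $\int_J\omega_2\,ds\le\min_JF$. On each $J$, use $a_2=1$ and then $a_2=-1$, so that $X^3$ returns to zero. This keeps $|X^3|\le F$. Hence $\xi\equiv0$, and both values are $0$.

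Suppose that $x_1\notin S$. On every path, $(x_1,X^2(1))$ lies outside some $O_n$. By Step 1, success from $y<1$ would force $X^3=0$ on the corresponding interval $I_n$. This is impossible, since $|dX^3/ds|=\omega_2>0$ a.e. there. So both values are $1$. ∎

## 8 Conclusions

Under Assumption 2.1, the super-solution inequality alone characterizes the value function whenever that function is regular. Neither comparison nor a selection of hedging controls is needed. Regularity is automatic in the settings of Theorem 5.2(2) and Corollary 6.1. Without it, the value can depend on the filtration and can fail to be Borel. Under Assumption 6.1, an arbitrarily small tolerance, chosen outside a countable set, restores uniqueness almost everywhere.

Two questions remain open. The first is to find a replacement for $H^*$ when the control can move $X$ arbitrarily fast, as in Remark 2.4. The second is to determine when the hedge of Theorem 5.1 can be chosen square integrable.

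## Appendix A

We begin with two consequences of stochastic calculus. Let $G$ be bounded from below, with $G(t)$ deterministic and
$$dG=\alpha\,ds+\zeta^\top dW+\int_EJ\,\lambda(ds,de).$$
Let $\tau\le T$ be a stopping time, and suppose that

$$
\tfrac12|\zeta|^2-\alpha+\int_E(e^{-J}-1)\,dm\ge0\quad\text{a.e. on }[t,\tau[.\tag{A.1}
$$

By Itô's formula, $e^{-G(\cdot\wedge\tau)}$ is a bounded sub-martingale. Therefore $\mathbb P(G(\tau)\le G(t))>0$. Applying this to $kG$, we reach the same conclusion if, for some $k>0$,

$$
\tfrac12k^2|\zeta|^2-k\alpha\ge m(E)\quad\text{a.e. on }[t,\tau[.\tag{A.2}
$$

Next, suppose that $\psi$ is continuous and $Y\ge\psi(\cdot,X)$ at all times. The compensation formula gives

$$
Y+b\ge\psi(s,X+\beta)\qquad ds\otimes d\mathbb P\otimes m\text{-a.e.}\tag{A.3}
$$

*Proof of Lemma 3.1* Suppose that $\varphi$ touches $v$ from below at $z_0\in\mathbb D_i$ and that $\mathcal R\varphi(z_0)>0$. By Lemma 2.1, we may subtract a small multiple of $|z-z_0|^4$ from $\varphi$ and keep these properties. There are then $r>0$ and a closed ball $B\subset\mathbb D_i$ around $z_0$ such that
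$$\mathcal R(z,y,j\varphi(z),\varphi(t,\cdot))>r\quad\text{for }z\in B,\ |y-\varphi(z)|\le r.$$
Choose $\eta\in\,]0,r[$ so that $v-\varphi\ge\eta$ outside $B$.

Take a control as in the hypothesis for which $G=Y-\varphi(\cdot,X)$ starts below $\eta$. We have $G\ge0$. Let $\tau$ be the first time at which $G\ge\eta$. Then $\tau\le T$, $G(\tau)\ge\eta$, and $(s,X(s))\in B$ before $\tau$.

By (A.3), the third entry of (2.2) is non-positive along the path. Hence $-\alpha>r$ or $|\zeta|>r$ a.e. before $\tau$. Also, (A.3) bounds $b$ from below there, so item 4 of Assumption 2.1 gives $\alpha\le C(1+|\zeta|^2)$. In either case, (A.2) holds for a large constant $k$. This contradicts $G(\tau)\ge\eta>G(t)$. ∎

*Proof of Proposition 3.1* Let $V$ be $u$ or $u^{\rm wk}$. Consider a successful control of the corresponding kind, starting from $(t,x,y)$.

**Step 1 (A lower bound).** Suppose that $y<0$. Let $k(s)=2Le^{Ls}$, $G(s)=k(s)Y(s)-\Lambda s$ and $\tau=T\wedge\inf\{s:Y(s)\ge0\}$. Before $\tau$ we have $\zeta=k\sigma_Y$ and $J=kb$. By item 4 of Assumption 2.1,
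$$\alpha\le kL+\tfrac12|\zeta|^2+L\int_EJ^-dm-\Lambda.$$
The function $J\mapsto e^{-J}-LJ^-$ is bounded from below. So (A.1) holds for a constant $\Lambda$ that depends only on $L$, $T$ and $m(E)$. It follows that $G(t)\ge-k(T)\sup g^--\Lambda T$. Thus $V$ is bounded from below by a constant $m_0$.

**Step 2 (The super-solution property).** Fix a deterministic $s\in[t,T]$, and condition on the past at time $s$. Under almost every conditional law, the increments of $W$ and $\lambda$ after $s$ are again a Brownian motion and a Poisson measure, and (2.1) holds from $(s,X(s),Y(s))$. The control remains successful. If it was strong, freezing the past makes it a strong control from time $s$. This is the half of the geometric dynamic programming principle that needs no measurable selection; see [1, 24].

Therefore $Y(s)\ge V_*(s,X(s))$ a.s. Using rational times, right-continuity and lower semi-continuity, we get

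$$
Y(s)\ge V_*(s,X(s))\quad\text{for all }s\in[t,T]\text{ a.s.}\tag{A.4}
$$

By Lemma 3.1, $V_*$ is a super-solution.

**Step 3 (The terminal condition).** Fix $x_0$ and $\eta>0$. Let $\phi$ be smooth, with $0\le\phi\le1$ and $\phi(x_0)=1$, and supported in a ball on which $g\ge g(x_0)-\eta$. Put
$$\varphi(t,x)=m_0+(g(x_0)-m_0)\phi(x)-\eta-\Lambda(T-t),$$
so that $\varphi(T,\cdot)\le g$.

Suppose that $G=Y-\varphi(\cdot,X)$ starts below zero, and let $\tau\le T$ be the first time at which $G\ge0$. By (A.4), $Y\ge m_0$. Before $\tau$, we therefore have $X\in\operatorname{supp}\phi$ and $Y\le g(x_0)$, and (A.3) gives $b\ge m_0-g(x_0)$. Hence
$$\alpha\le C(1+|\zeta|^2)-\Lambda,$$
where $C$ does not depend on $\Lambda$, the initial data or the control. For $k=2C$ and $\Lambda$ large, (A.2) holds. This contradicts $G(\tau)\ge0>G(t)$.

So $V\ge\varphi$, and $V_*(T,x_0)\ge g(x_0)-\eta$. Let $\eta\downarrow0$. ∎

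*Proof of Lemma 3.2* **Step 1 (Regularity in time).** Fix $x_0$ and $\eta>0$. We claim that, for some $\Lambda$,

$$
v(t,x_0)\ge v(s,x_0)-\eta-\Lambda(s-t)\quad\text{for all }0\le t\le s\le T.\tag{A.5}
$$

Let $m_0=\inf v$. Take a cut-off function $\phi$ as above, supported in a ball on which $v(s,\cdot)\ge v(s,x_0)-\eta$ for every $s$. For fixed $s$, put
$$\varphi(t,x)=m_0+(v(s,x_0)-m_0)\phi(x)-\eta-\Lambda(s-t).$$
Suppose that $v-\varphi$ has a negative infimum on $[0,s]\times\mathbb R^d$. It is then attained at a point with $t<s$ and $x\in\operatorname{supp}\phi$. A vertical translate of $\varphi$ touches $v$ from below there, so some action has residual at most $1$.

The last two entries of (2.2) bound $|\sigma_Y|$ and $b^-$. Item 4 of Assumption 2.1 then bounds $\mu_Y$ from above, and the first entry of (2.2) gives $\Lambda\le C$. The constant $C$ is independent of $\Lambda$ and $s$. Taking $\Lambda>C$ proves (A.5).

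By (A.5) and lower semi-continuity, $v(\cdot,x_0)$ is right-continuous. By (A.5) again, its lower and upper limits from the left differ by at most $\eta$. So left limits exist. They dominate $v$ because $v$ is LSC. Equicontinuity makes all these limits locally uniform in $x$.

**Step 2 (The initial time).** Let $\varphi$ touch the restriction of $v$ from below at $z_0=(t_0,x_0)$. For $\iota,\eta>0$, minimize
$$v-\varphi+\iota|z-z_0|^4+\frac{\eta}{t-t_0}\quad\text{over }t>t_0.$$
By right-continuity, the minimum value tends to $0$ as $\eta\downarrow0$. So the minimum points tend to $z_0$, and the last term, evaluated at them, tends to $0$.

We apply the super-solution inequality at these points. The last term adds $\eta/(t-t_0)^2\ge0$ to the time derivative of the test function. This contribution can be dropped, since $\mathcal R$ is non-decreasing in $q$. Letting $\eta\downarrow0$ and then $\iota\downarrow0$ gives $\mathcal R\varphi(z_0)=0$. ∎

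## Appendix B

We first separate the local and non-local arguments of the residual.

**Lemma B.1.** *Let $v$ be LSC and bounded from below on $Q$. Suppose that $z_n\to z$, $v(z_n)\to v(z)<\infty$ and $\mathcal R_fv\le r$ at each $z_n$. Let $\varphi_n$ touch $v$ from below at $z_n$, locally in $Q$, and suppose that $j\varphi_n(z_n)\to j$. Then*
$$\mathcal R_f(z,v(z),j,\psi)\le r\quad\text{for every }\psi\in C(\mathbb R^d)\text{ with }\psi\le v(t,\cdot).$$
*The symmetric statement holds for $\mathcal R_fw\ge r$.*

*Proof* Let $K$ be a ball that contains $x'$ and $x'+\beta(z',a,e)$ for all $|z'-z|\le1$, $a\in U$ and $e\in E$. Fix $\eta>0$. Since $v$ is LSC and bounded from below, there is a smooth $\tilde\psi$ such that $\psi-2\eta\le\tilde\psi\le\psi-\eta$ on $K$, and $\tilde\psi\le v(s,\cdot)$ on $\mathbb R^d$ for all $s$ near $t$.

For large $n$, we have $\tilde\psi\le\varphi_n\le v$ in a neighborhood of $z_n$. Join $\varphi_n$ to $\tilde\psi$ by a cut-off inside that neighborhood. The result is a test function at $z_n$ that has the same jet as $\varphi_n$ and lies above $\tilde\psi$. Hence
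$$\mathcal R_f(z_n,v(z_n),j\varphi_n(z_n),\psi)\le r+2\eta.$$
Let $n\to\infty$ and then $\eta\downarrow0$. Reversing the inequalities proves the symmetric statement. ∎

*Proof of Proposition 4.1* Fix $\eta>0$. For $\theta,\varepsilon\in\,]0,1[$, put $\Phi(\xi)=\theta\ell(\xi/\varepsilon)$ and
$$\Xi(z,z')=w(z)-v(z')-\Phi(x-x')-\chi(t-t').$$
Here $\chi\ge0$ is smooth on an open interval $I\subset\,]-\varepsilon,\varepsilon[$, tends to infinity at the ends of $I$, and is infinite outside $I$.

On the set $\{\Xi\ge\eta\}$ we have $v(z')<M$, so $z'$ stays in a fixed compact set. On the same set,
$$|z-z'|\le\rho:=(\varepsilon^2+|x-x'|^2)^{1/2}\le\varepsilon\,e^{(M-\inf v)/\theta}.$$
Since $\gamma$ is USC, $v$ is LSC and $\gamma\le v$, it follows that $w(z)>\gamma(z)$ on $\{\Xi\ge\eta\}$ for all small $\varepsilon$. The required smallness depends on $\theta$ and $\eta$, but not on $\chi$.

**Step 1 (The main estimate).** We claim that, if first $\theta$ and then $\varepsilon$ are small enough, the following holds for every $\chi$:

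$$
\text{if }t'<t_1\text{ throughout }\{\Xi\ge\eta\},\text{ then }\sup\Xi\le\eta.\tag{B.1}
$$

Suppose instead that $\Xi$ has a maximum greater than $\eta$, attained at $(z,z')$. Put $q=\chi'(t-t')$ and $p=D\Phi(x-x')$. We have
$$|p|\le\theta/\rho,\qquad D^2\Phi(x-x')\le\theta\rho^{-2}I.$$
Apply the theorem on sums [25, Theorem 3.2] on the locally compact set $Q$, in all $d+1$ variables, and keep the spatial blocks of the matrices. With its parameter chosen small enough, it yields a limiting super-jet $j=(q,p,A)$ of $w$ at $z$ and a limiting sub-jet $j'=(q,p,A')$ of $v$ at $z'$ such that

$$
\xi^\top A\xi-\xi'^\top A'\xi'\le\theta\rho^{-2}|\xi-\xi'|^2+\theta(|\xi|^2+|\xi'|^2)\quad\text{for all }\xi,\xi'\in\mathbb R^d.\tag{B.2}
$$

The approximating pairs of points eventually lie in $\{\Xi\ge\eta\}$, so both viscosity inequalities hold at them.

Let $c=w(z)-v(z')-\Phi(x-x')$, and define
$$\psi'(\xi')=\sup_\xi\,[w(t,\xi)-\Phi(\xi-\xi')]-c,\qquad\psi(\xi)=\inf_{\xi'}\,[\psi'(\xi')+\Phi(\xi-\xi')]+c.$$
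These functions are finite and Lipschitz. By their definition and the maximality of $(z,z')$,

$$
\psi'\le v(t',\cdot),\qquad\psi\ge w(t,\cdot),\qquad\psi(\xi)-\psi'(\xi')\le\Phi(\xi-\xi')+c.\tag{B.3}
$$

By Lemma B.1, there is an action $a$ such that

$$
\mathcal R_f^a(z',v(z'),j',\psi')\le r'+\theta,\qquad\mathcal R_f^a(z,w(z),j,\psi)\ge r.\tag{B.4}
$$

We compare these two residuals entry by entry. A prime marks a coefficient evaluated at $(z',f(x'),a)$. The constants $C$ below do not depend on $\theta$, $\varepsilon$, $\chi$ or $a$, provided that $\varepsilon$ is so small that $\rho\le1$.

The coefficients of $X$ at the two points differ by at most $C\rho$. Therefore
$$|(\mu_X-\mu_X')^\top p|+|(\sigma_X-\sigma_X')^\top p|\le C\theta.$$
Applying (B.2) to the columns of $\sigma_X$ and $\sigma_X'$ gives
$${\rm Tr}[\sigma_X\sigma_X^\top A]-{\rm Tr}[\sigma_X'\sigma_X'^\top A']\le C\theta.$$
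By (B.3), for every mark,
$$
\begin{aligned}
[\psi(x+\beta)-w(z)]-[\psi'(x'+\beta')-v(z')]&\le\Phi(x-x'+\beta-\beta')-\Phi(x-x')\\
&\le\theta\log(1+|\beta-\beta'|/\rho)\le C\theta.
\end{aligned}
$$
Finally, the first inequality in (B.4) gives $|\sigma_Y'|\le C(1+\theta/\rho)$. By item 2 of Assumption 2.1, the coefficients $\mu_Y,\sigma_Y,b$ at the two points differ by at most $L|f(x)-f(x')|+C(\rho+\theta)$.

Inserting these bounds in (B.4), we obtain
$$r\le r'+C\theta+C\rho+L|f(x)-f(x')|.$$
Choose $\theta$ so that $C\theta<(r-r')/2$. The last two terms tend to zero with $\varepsilon$, uniformly in $\chi$. This is a contradiction, and (B.1) is proved.

**Step 2 (The terminal time).** Take $I=\,]0,\varepsilon[$. Then $t'<t\le t_1$ wherever $\Xi$ is finite, so (B.1) applies. We can choose $\chi$ to vanish at any prescribed point of $I$. Hence
$$w(t_1,x)\le v(t',x')+\Phi(x-x')+\eta\quad\text{whenever }0<t_1-t'<\varepsilon.$$
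Take the lower limit as $(t',x')\to(t_1,x)$, and then let $\eta\downarrow0$. By the second hypothesis, $w(t_1,\cdot)\le v(t_1,\cdot)$.

**Step 3 (All times).** Take $I=\,]-\varepsilon,\varepsilon[$ and $\chi(0)=0$. By Step 2, semi-continuity and compactness, we have $t'<t_1$ throughout $\{\Xi\ge\eta\}$ when $\varepsilon$ is small. Now (B.1), evaluated on the diagonal, gives $w\le v+\eta$ on $Q$. Let $\eta\downarrow0$. ∎
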